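# Limits of Convex Self-Distillation for Rectified Flow via Time-Dependent Refitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-distillation can repair an over-regularized rectified flow (RF), but the known repair gives the teacher a negative weight. We determine how much of this gain convex mixing can recover when the weights vary with the interpolation time and the student is refitted repeatedly. Suppose that ridge regularization shrinks the true velocity by a factor $a\le1/2$, so that one round of negative mixing restores it. Over all linear probes, the largest fraction of the population velocity error that $k\ge2$ convex rounds can remove is of order
$$\min\{a^2k,\ (a^4k)^{1/3},\ 1\}.$$
Exact repair is possible and takes $\Theta(a^{-4})$ rounds. The lower bound on the number of rounds persists for oracle weights chosen separately for every training sample. The matching construction applies to any nondegenerate feature map. After adding features that leave the teacher unchanged, a schedule of zeros and ones returns exactly the unregularized fit. We also show that one convex round removes at most $1/5$ of any teacher's error, and that repeating one weight function removes at most $1/4$. Both constants are sharp.

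## 1 Introduction

Distillation usually trains a student on an average of true and predicted targets. For ridge regression, such averaging adds shrinkage [3, 12], so it appears useless for a teacher that is already shrunk too much. Recent work corrects such teachers by giving their predictions a negative weight [4, 14]. We ask whether any form of averaging can achieve the same correction, and at what cost.

We work with linear probing for rectified flow [10], in the setting of Roy, Mukherjee and Patil [14]. Their student is trained on $(1-\xi)u+\xi\widehat u$, where $u$ is the true velocity target and $\widehat u$ is the teacher's prediction. Their sign rule gives $\xi^\star<0$ for an over-regularized teacher. In their stress tests, where the teacher is a velocity field scaled by $a<1$, clipping $\xi$ to $[0,1]$ erases the whole gain. Their Appendix D also introduces *TD-refit*, which lets $\xi$ depend on the interpolation time before retraining, and leaves it without a guarantee.

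TD-refit changes the answer, because multiplication by $\xi(t)$ does not commute with the ridge smoother. Convex rounds can build up a large error in an auxiliary direction and then use it to cancel the teacher's bias. We show that a large intermediate error is unavoidable, and we find how many rounds it costs.

| Weights, for the teacher $av^\star$ | Fewest rounds for exact repair |
|---|---|
| Unrestricted constant [14] | $1$ |
| Constants in $[0,1]$ | no improvement is possible |
| One function with values in $[0,1]$, repeated | no improvement is possible |
| Changing functions with values in $[0,1]$ | $\Theta(a^{-4})$ |
| Changing functions with values in $[-\eta,1]$, $0\le\eta\le1$ | $\Theta\big(a^{-2}(a^2+\eta)^{-1}\big)$ |

The last two rows take $a\le1/2$ and optimize over feature maps.

### 1.1 Contributions and outline

1. **Limits of convex mixing.** Section 3 bounds the gain of every convex schedule for every linear probe (Theorem 3). The general bound allows misspecification, label-dependent weights and finite samples (Corollary 4). For a single repeated weight function, we obtain sharp universal constants (Theorem 2).

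2. **Repair without negative mixing.** Section 4 constructs a schedule with values in $\{0,1\}$ that removes the ridge bias exactly (Theorem 5). It then shows that our bounds have the correct order for every data distribution (Theorem 6).

3. **Consequences for generation.** Section 5 separates refitting from the affine families of [14] in Wasserstein distance, using the Gaussian model of that paper.

### 1.2 Related work

**Self-distillation and optimal mixing.** Mobahi et al. [12] show that repeated pure distillation amplifies regularization, and Borup and Andersen [3] extend this to convex mixtures with the true labels. Das and Sanghavi [5] study weights outside $[0,1]$. Dang et al. [4] prove the sign rule that [14] brings to RF. Pareek et al. [13] and Lecoiu et al. [9] analyze several rounds with unrestricted weights. The regression guarantees in these works use one scalar weight per round, so the refitted student is a spectral filter. Our recursion is that of [13] with scalars replaced by functions, which takes it outside this class.

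**Negative extrapolation in generative models.** Reversing a self-training update can also improve generators [1, 7]. Those methods draw synthetic data, whereas we keep the interpolants fixed.

**Products of positive contractions.** Our proofs use the standard inequality $\|Ar\|^2\le\langle Ar,r\rangle$ for $0\preceq A\preceq I$. The two operator inequalities behind Theorem 2 are relatives of Strang's bound on Jordan products [15]. We prove them directly and claim no novelty for them as operator inequalities. The first phase of our construction resembles a Kaczmarz iteration [8] at an angle of order $k^{-1/2}$, a scale familiar from the analysis of forgetting by Evron et al. [6]. The time windows come from Lyapunov's convexity theorem [11].

## 2 Rectified flow and refitting

Let $X_0\sim\mathcal N(0,I_d)$, $X_1\sim\rho_1$ and $T\sim\mathrm{Unif}[0,1]$ be independent, where $\rho_1$ has a finite second moment. Set
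$$X_t=(1-t)X_0+tX_1,\qquad u=X_1-X_0,\qquad v^\star(t,x)=\mathbb E[u\mid X_t=x].$$
The RF risk and the excess velocity error are
$$\mathcal R(v)=\mathbb E|u-v(T,X_T)|^2,\qquad \mathcal E(v)=\mathbb E|v^\star(T,X_T)-v(T,X_T)|^2=\mathcal R(v)-\mathcal R(v^\star).$$

Let $P$ be the training law of $(X_0,X_1,T)$. Unless stated otherwise, $P$ is the population law, which isolates the effect of regularization. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P;\mathbb R^d)$.

A linear probe is a field $v_W=W^\top\phi$, where $\phi(t,x)\in\mathbb R^m$ is a fixed square-integrable feature map. Put $\Sigma=\mathbb E_P[\phi\phi^\top]$. Ridge regression with penalty $\lambda>0$ sends a target $f$ to
$$Sf=W_f^\top\phi,\qquad W_f=(\Sigma+\lambda I)^{-1}\mathbb E_P[\phi f^\top].$$
The operator $S$ is self-adjoint, and
$$0\preceq S\preceq\frac{\kappa}{1+\kappa}I,\qquad \kappa:=\|\Sigma\|_{\rm op}/\lambda.$$
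The teacher is $v_\lambda=Su$, and its pure-distilled refit is $v_{\rm pd}=Sv_\lambda$. Starting from $v_0=v_\lambda$, define
$$v_k=S\big[(1-\xi_k)u+\xi_kv_{k-1}\big].\tag{1}$$

Each weight $\xi_k$ is a bounded measurable scalar function of the training triple. We call a schedule:

- *convex* if all its weights lie in $[0,1]$;
- *label-free* if its weights depend only on $(T,X_T)$;
- *time-dependent* if its weights depend only on $T$.

One time-dependent round is the TD-refit of [14]. The alternative in that paper, *TD-affine*, is the field $v_\lambda+\xi(t)(v_{\rm pd}-v_\lambda)$. For a label-free schedule, conditioning on $(T,X_T)$ shows that replacing $u$ by $v^\star$ in (1) changes no iterate.

A teacher is *scaled* if $v_\lambda=av^\star$ for some $a\in(0,1)$. This holds in the population version of the Gaussian experiment of [14], and it models the stress tests there. The constant weight $\xi_1=-1/a$ then gives $v_1=v^\star$.

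We measure progress by the relative gain
$$\Gamma_k=1-\mathcal E(v_k)/\mathcal E(v_\lambda).$$
Our bounds involve three quantities determined by the teacher:
$$R=\|u-v_\lambda\|^2,\qquad D=\|v_\lambda-v_{\rm pd}\|^2,\qquad J=\langle u,(I-S)u\rangle=R+\lambda\|W_u\|_{\rm F}^2.$$
The first two appear in [14]. The third is the optimal value of the ridge objective.

## 3 Limits of convex self-distillation

The following proposition takes the place of the affine path identity, which fails for nonconstant weights.

**Proposition 1 (Residual path).** *Let $P$ be the population law or an empirical law. Put $r_k=u-v_k$, $y_0=0$ and $y_k=\xi_kr_{k-1}$. Then*
$$r_k=r_0+Sy_k.\tag{2}$$
*If all weights lie in $[-1,1]$, then for $k\ge1$,*
$$\|y_k\|^2\le\|r_{k-1}\|^2\le J\min\{k,1+\kappa\}.\tag{3}$$
*If $\xi_k$ lies in $[0,1]$, then*
$$\|y_k\|^2\le\langle y_k,r_0\rangle+\|Sy_k\|\,\|y_{k-1}\|.\tag{4}$$

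For constant convex weights, (2) gives $r_k=\pi(S)r_0$ for a polynomial $\pi$ with $\pi\ge1$ on $[0,1]$. Such weights never improve a population teacher.

### 3.1 Repeating one weight function

**Theorem 2 (Sharp limits for one weight function).** *Suppose that every round uses the same convex, label-free weight. For every feature map and every $k$,*
$$\mathcal E(v_1)\ge\tfrac45\,\mathcal E(v_\lambda),\qquad \mathcal E(v_k)\ge\tfrac34\,\mathcal E(v_\lambda).$$
*For every $\rho_1$ and $\lambda$, neither constant can be increased, even for well-specified features and time-dependent weights. If the teacher is scaled, then $\mathcal E(v_k)\ge\mathcal E(v_\lambda)$ for all $k$.*

A substantial correction therefore requires the weight function to change between rounds.

### 3.2 Arbitrary schedules

**Theorem 3 (Gain of any convex schedule).**

*(a) Let $P$ be the population law or an empirical law. For every feature map and every convex schedule,*
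$$R-\|u-v_k\|^2\le2\sqrt{RD}+\Big(\tfrac{27}{16}\,JD^2\min\{k-1,1+\kappa\}\Big)^{1/3}.$$

*(b) Suppose that the population teacher is $av^\star$ and that the schedule is convex and label-free. For $k\ge2$, put $H=\mathcal E(v_{k-2})/\mathcal E(v_\lambda)$. Then*
$$\Gamma_k\le\min\Big\{a^2H,\ \big(\tfrac{27}{16}a^4H\big)^{1/3}\Big\},\qquad H\le\frac{\min\{k-1,1+\kappa\}}{1-a}.\tag{5}$$
*If $v_k=v^\star$, then $H\ge(1+a)^2a^{-4}$.*

The exponent four comes from two squarings. Undoing the shrinkage requires $\|y_k\|\ge\|r_0\|/a$. By (4), the preceding displacement must then satisfy $\|y_{k-1}\|\ge\|r_0\|/a^2$. By (3), displacements grow at most like $\sqrt k$.

Part (b) also shows that a successful schedule must pass through a very poor model. A procedure that never accepts a model worse than the teacher has $H\le1$. Its relative gain is therefore at most $a^2$, however long it runs.

At the scale $a=0.35$ used for Fashion-MNIST in [14], this cap is $12.25\%$ for a linear probe. Exact convex repair at that scale needs at least $80$ rounds, and an intermediate error more than $121$ times the teacher's.

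### 3.3 Data-dependent weights

The oracle in [14] chooses its coefficient after seeing the training set, so as to minimize test risk. Theorem 3(a) covers such an oracle even when it chooses a separate weight for each sample and each round.

Let hats denote quantities computed under the empirical law of $N$ independent triples. In particular, $\widehat R$ is the teacher's training risk. Define
$$\Delta_N=\sup\big\{|\widehat{\mathcal R}(v_W)-\mathcal R(v_W)|:\ \mathcal R(v_W)\le\mathcal R(\widehat v_\lambda)\big\}.$$

**Corollary 4 (Oracle weights).** *Assume $\Sigma\succ0$. For every training set and all weights in $[0,1]$,*
$$\mathcal R(\widehat v_\lambda)-\mathcal R(\widehat v_k)\le2\sqrt{\widehat R\widehat D}+\big(\tfrac{27}{16}(k-1)\widehat J\widehat D^2\big)^{1/3}+2\Delta_N.$$
*If the population teacher is $av^\star$ and $U=\mathbb E|u|^2/\mathcal E(v_\lambda)$, then almost surely*
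$$\limsup_{N\to\infty}\ \sup_{\text{convex schedules}}\Big(1-\frac{\mathcal E(\widehat v_k)}{\mathcal E(\widehat v_\lambda)}\Big)\le2a\sqrt U+\big(\tfrac{27}{16}Ua^4k\big)^{1/3}.$$

For a fixed data distribution, $U$ stays bounded as $a\to0$. Thus even this oracle needs $\Omega(a^{-4})$ rounds to remove a fixed fraction of the error.

## 4 Repair without negative mixing

### 4.1 Exact recovery of the unregularized fit

The next result requires neither a scaled teacher nor a well-specified model. Let $v^\circ$ be the minimizer of $\mathcal R$ among the probes $W^\top\phi$.

**Theorem 5 (Exact convex repair).** *There is an absolute constant $C$ with the following property. Suppose that $\Sigma$ has smallest eigenvalue $\mu>0$. Put $a=\mu/(\mu+\lambda)$, and let $n\ge Ca^{-4}$ be an integer. Then there are a measurable partition $I_1,\dots,I_4$ of $[0,1]$, a function $b$ constant on each part, and a matrix $G$ such that the features*
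$$\widetilde\phi(t,x)=\big(\phi(t,x),\ b(t)G\phi(t,x)\big)$$
*satisfy the following.*

*(a) The teacher, the risk minimizer $v^\circ$, and all students obtained with constant weights are the same as for $\phi$.*

*(b) The schedule*
$$\xi_1=\dots=\xi_n=1-\mathbf 1_{I_1},\qquad\xi_{n+1}=\mathbf 1_{I_2},\qquad\xi_{n+2}=\mathbf 1_{I_3}\tag{6}$$
*gives $v_{n+2}=v^\circ$.*

In (6), every training target is either the true velocity or the previous model's prediction, and the penalty never changes. The first $n$ rounds build up an error of size $\sqrt n$ in the added features. The next round transfers part of it to the original features, with sign opposite to the ridge bias. The last round uses teacher targets only where the added features vanish. This clears the accumulated error and cancels the bias.

### 4.2 The optimal number of rounds

Fix $\rho_1$ and $\lambda$, and consider all feature maps whose teacher is $av^\star$. Define two quantities:

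- $\Gamma^\star(a,k,\bar\kappa)$ is the supremum of $\Gamma_k$ over such maps with $\kappa\le\bar\kappa$ and over convex label-free schedules.
- $k^\star(a,\eta)$ is the least $k$ for which some such map, and some label-free schedule with values in $[-\eta,1]$, give $v_k=v^\star$.

We write $\asymp$ for equality up to absolute constant factors.

**Theorem 6 (Sharp rates).** *For every $\rho_1$, $\lambda>0$, $0<a\le1/2$, $k\ge2$ and $1\le\bar\kappa\le\infty$,*
$$\Gamma^\star(a,k,\bar\kappa)\asymp\min\big\{a^2K,\ (a^4K)^{1/3},\ 1\big\},\qquad K=\min\{k,\bar\kappa\}.\tag{7}$$
*For every $\eta\in[0,1]$,*
$$k^\star(a,\eta)\asymp\frac1{a^2(a^2+\eta)}.\tag{8}$$
*Time-dependent schedules attain both rates.*

By (7), convex repair also requires a feature direction with second moment of order at least $\lambda a^{-4}$. Without one, no number of rounds suffices. By (8), negative weights begin to reduce the order of the cost at magnitude $a^2$. Allowing the whole interval $[-1,1]$ lowers the exponent only from four to two.

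## 5 Generative consequences

For an $L$-Lipschitz field, under well-posedness of the flows, the generated law $\rho_v$ satisfies $\mathcal W_2^2(\rho_v,\rho_1)\le e^{1+2L}\mathcal E(v)$ [2, 14]. At a common $L$, Theorems 2 and 3 limit how far convex mixing can tighten this bound. They are not lower bounds on $\mathcal W_2$ itself.

The Gaussian model of [14] gives a separation in actual generation error. Take $\rho_1=\mathcal N(0,4I_d)$ and $\phi=v^\star=g(t)x$, where
$$g(t)=\tfrac{\mathrm d}{\mathrm dt}\log\sqrt{(1-t)^2+4t^2}.$$
Since $\Sigma$ is a multiple of the identity, the teacher is $av^\star$. Suppose that $a\le1/2$.

Convex TD-affine produces a field $c(t)v^\star$ with $0\le c\le a$, and so does any number of constant convex rounds. Such a field generates $\mathcal N(0,\sigma^2I_d)$, where
$$\log\sigma=\int_0^1cg\,\mathrm dt\le a\int_0^1g_+\,\mathrm dt=\frac a2\log5.$$
Its Wasserstein error is therefore at least $(2-5^{1/4})\sqrt d>\sqrt d/2$.

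By Theorem 5(a), this remains true for the features $\widetilde\phi$, which consist of two temporal functions multiplied by $x$. On those same features, the schedule (6) returns $v^\star$ and generates $\rho_1$ exactly.

## 6 Discussion

For a teacher shrunk by a factor $a$, one round of negative mixing does the work of $\Theta(a^{-4})$ convex rounds, even when the features are chosen to favor convex mixing. Negative weights can be avoided, but doing so requires many rounds, a poorly conditioned feature map, and intermediate models much worse than the teacher.

The constructions are meant to establish sharpness. They use population moments, and their absolute constants are large and unoptimized. With the features and schedule held fixed, the empirical iterates are continuous functions of finitely many sample moments, so they converge almost surely to the population iterates.

Our results concern linear probes with a fixed penalty, where each round mixes the true targets with the most recent model. The leading constants in Theorem 6 remain open. So do the corresponding limits for nonlinear training and for mixtures of several earlier models.

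---

# Supplement

Appendix A proves the bounds of Section 3. Appendix B gives the constructions, including the examples that make Theorem 2 sharp.

## A Proofs for Section 3

### A.1 Proof of Proposition 1

The mixed target in (1) equals $u-y_k$. Hence $r_k=(I-S)u+Sy_k$, which is (2).

For every $y$, expanding both sides gives
$$\langle u,(I-S)u\rangle+\langle y,Sy\rangle-\|(I-S)u+Sy\|^2=\langle u-y,S(I-S)(u-y)\rangle.$$
The right side is nonnegative, so
$$\|r_j\|^2\le J+\frac{\kappa}{1+\kappa}\|y_j\|^2.$$
When the weights lie in $[-1,1]$, we have $\|y_{j+1}\|\le\|r_j\|$. Induction from $y_0=0$ gives
$$\|r_{k-1}\|^2\le J\sum_{i=0}^{k-1}\Big(\frac{\kappa}{1+\kappa}\Big)^i,$$
which proves (3).

If $0\le\xi_k\le1$, then $\xi_k^2\le\xi_k$. Using (2) and the symmetry of $S$,
$$\|y_k\|^2\le\langle y_k,r_{k-1}\rangle=\langle y_k,r_0\rangle+\langle Sy_k,y_{k-1}\rangle.$$
Cauchy–Schwarz gives (4). ∎

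The proof uses no property of $u$ beyond square integrability. For label-free schedules we may therefore apply it with $v^\star$ in place of $u$, so that $\|r_k\|^2=\mathcal E(v_k)$. We call this the *excess form* of the proposition.

### A.2 Proof of the inequalities in Theorem 2

We use the excess form. Let $A$ be any operator with $0\preceq A\preceq I$. For a vector $r$, put $y=Ar$ and $z=Sy$. Both $\langle y,r-y\rangle$ and $\langle z,y-z\rangle$ are nonnegative. Direct expansion gives
$$\|r+z\|^2-\tfrac45\|r\|^2=\tfrac45\langle y,r-y\rangle+4\langle z,y-z\rangle+\tfrac15\|r-2y+5z\|^2,$$
$$\tfrac43\|r\|^2-\|r-z\|^2=\tfrac43\langle y,r-y\rangle+4\langle z,y-z\rangle+\tfrac13\|r-2y+3z\|^2.$$
Consequently,
$$\|(I+SA)r\|^2\ge\tfrac45\|r\|^2,\qquad\|(I-SA)r\|^2\le\tfrac43\|r\|^2.\tag{9}$$

Now let $A$ be multiplication by the common weight. Since $r_1=(I+SA)r_0$, the first claim follows.

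For $k$ rounds, put $F=A^{1/2}SA^{1/2}$ and $\pi_k(x)=\sum_{j<k}x^j$. Iterating (2) gives
$$r_k=r_0+SB_kr_0,\qquad B_k=A^{1/2}\pi_k(F)A^{1/2}\succeq0.$$
Thus $A^{1/2}r_k=\pi_{k+1}(F)A^{1/2}r_0$. It follows that $B_kr_0=A'r_k$, where
$$A'=A^{1/2}\pi_k(F)\pi_{k+1}(F)^{-1}A^{1/2}.$$
Since $0\le\pi_k/\pi_{k+1}\le1$ on $[0,1]$, we have $0\preceq A'\preceq I$. Also $r_0=(I-SA')r_k$. The second inequality in (9) now gives $\|r_0\|^2\le\frac43\|r_k\|^2$.

For a scaled teacher, $Sr_0=ar_0$. Hence
$$\langle r_0,r_k\rangle=\|r_0\|^2+a\langle r_0,B_kr_0\rangle\ge\|r_0\|^2,$$
so $\|r_k\|\ge\|r_0\|$. Sharpness is proved in Appendix B.5. ∎

### A.3 Proof of Theorem 3

Write $z=\|Sy_k\|$ and $Y=\|y_{k-1}\|$. By (2),
$$\|r_0\|^2-\|r_k\|^2=-2\langle Sr_0,y_k\rangle-z^2.\tag{10}$$
We use the elementary identity
$$\max_{z\ge0}\big(2\sqrt{cz}-z^2\big)=\big(\tfrac{27}{16}c^2\big)^{1/3},\qquad c\ge0.\tag{11}$$

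*(a)* Inequality (4) gives $\|y_k\|^2\le\sqrt R\,\|y_k\|+zY$, so $\|y_k\|\le\sqrt R+\sqrt{zY}$. Since $\|Sr_0\|^2=D$, the right side of (10) is at most
$$2\sqrt{RD}+2\sqrt{DYz}-z^2\le2\sqrt{RD}+\big(\tfrac{27}{16}D^2Y^2\big)^{1/3}.$$
Finally, $Y^2\le J\min\{k-1,1+\kappa\}$, by (3) when $k\ge2$ and because $y_0=0$ when $k=1$.

*(b)* Use the excess form and put $E=\|r_0\|^2$. Here $r_0=(1-a)v^\star$, so $Sr_0=ar_0$ and $J=E/(1-a)$. Inequality (3) gives $Y^2\le HE$, together with the bound on $H$ in (5).

Let $\ell=-\langle r_0,y_k\rangle$. Then (10) reads $E\,\Gamma_k=2a\ell-z^2$, so we may assume $\ell>0$. By Cauchy–Schwarz and (4),
$$\ell^2/E+\ell\le\|y_k\|^2+\ell\le zY.\tag{12}$$
From $\ell\le zY$ we obtain
$$E\,\Gamma_k\le2azY-z^2\le a^2Y^2\le a^2HE.$$
From $\ell\le\sqrt{EzY}$ and (11) we obtain
$$E\,\Gamma_k\le\big(\tfrac{27}{16}a^4E^2Y^2\big)^{1/3}\le E\big(\tfrac{27}{16}a^4H\big)^{1/3}.$$

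If $v_k=v^\star$, then $Sy_k=-r_0$. Therefore $z=\sqrt E$ and $\ell=E/a$, and (12) gives $a^{-2}+a^{-1}\le\sqrt H$. ∎

### A.4 Proof of Corollary 4

If $\mathcal R(\widehat v_k)>\mathcal R(\widehat v_\lambda)$, the first claim is immediate. Otherwise both fields belong to the set defining $\Delta_N$. The gain in test risk then exceeds the gain in training risk by at most $2\Delta_N$, and Theorem 3(a) bounds the latter.

The resulting bound does not depend on the schedule. By the strong law, $\widehat R$, $\widehat D$, $\widehat J$ and the teacher's coefficients converge almost surely to their population values. Since $\Sigma\succ0$, the sets defining $\Delta_N$ eventually lie in one bounded set. On that set, the quadratic $W\mapsto\widehat{\mathcal R}(v_W)$ converges uniformly to $W\mapsto\mathcal R(v_W)$. Hence $\Delta_N\to0$.

For a scaled teacher, $D=a^2\mathcal E(v_\lambda)$ and $R\le J\le\mathbb E|u|^2$. Dividing the limiting bound by $\mathcal E(v_\lambda)$ proves the second claim. ∎

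## B Constructions and proofs for Section 4

### B.1 Reduction to time windows

We use the following form of Lyapunov's theorem [11]. If $F$ is an integrable function from a measurable set $I\subset[0,1]$ to a finite-dimensional real vector space, then $\{\int_{I'}F\,\mathrm dt: I'\subset I\text{ measurable}\}$ is convex.

Let $\psi_1,\dots,\psi_m$ be orthonormal scalar functions of $(T,X_T)$. Put
$$\zeta_i=\mathbb E[\psi_iu]\in\mathbb R^d,\qquad v^\circ=\sum_i\psi_i\zeta_i.$$
Fix positive masses $w_1,\dots,w_Q$ with sum one. Repeated use of Lyapunov's theorem gives a partition $I_1,\dots,I_Q$ of $[0,1]$ such that
$$\mathbb E[\mathbf 1_{I_j}(T)\psi_i\psi_{i'}]=w_j\mathbf 1\{i=i'\},\qquad\mathbb E[\mathbf 1_{I_j}(T)\psi_iu]=w_j\zeta_i.\tag{13}$$
We identify $c\in\mathbb R^Q$ with the function equal to $c_j$ on $I_j$, and write $\langle c,c'\rangle_w=\sum_jw_jc_jc_j'$.

**Lemma 7 (Window reduction).** *Let $e_1,e_2$ be orthonormal for $\langle\cdot,\cdot\rangle_w$, and let $s_{li}\in(0,1)$. Use the $2m$ features*
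$$\sqrt{\lambda s_{li}/(1-s_{li})}\;e_l(t)\psi_i(t,x),\qquad l=1,2,\quad i=1,\dots,m.$$
*Define $S_ic=\sum_ls_{li}\langle c,e_l\rangle_we_l$. For every schedule whose weights are constant on the windows,*
$$v^\circ-v_k=\sum_ic_{k,i}(T)\psi_i\zeta_i,\qquad c_{0,i}=(I-S_i)\mathbf 1,\qquad c_{k,i}=c_{0,i}+S_i(\xi_kc_{k-1,i}).$$
*Moreover, $\|v^\circ-v_k\|^2=\sum_i|\zeta_i|^2\|c_{k,i}\|_w^2$.*

*Proof.* By (13), for all $c,c'\in\mathbb R^Q$,
$$\mathbb E[cc'\psi_i\psi_{i'}]=\langle c,c'\rangle_w\mathbf 1\{i=i'\},\qquad\mathbb E[c\,\psi_i(u-v^\circ)]=0.$$
The second identity allows us to replace $u$ by $v^\circ$ in the teacher and in (1). The first shows that the features are orthogonal and that $S(c\,\psi_i\zeta_i)=(S_ic)\psi_i\zeta_i$. The recursion now follows from (2). The norm formula follows from the first identity. ∎

To obtain well-specified examples for an arbitrary $\rho_1$, take
$$\psi=M^{-1/2}v^\star,\qquad M=\mathbb E[v^\star v^{\star\top}].\tag{14}$$
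Then $v^\circ=v^\star$. To see that $M$ is invertible, suppose $h^\top v^\star=0$ almost surely. For almost every $t$,
$$0=\mathbb E[(h^\top u)(h^\top X_t)]=t\,\mathbb E(h^\top X_1)^2-(1-t)|h|^2,$$
which forces $h=0$.

### B.2 The first phase

Fix an integer $n\ge1$ and a number $\beta\ge0$. Put
$$\delta=n^{-1/2},\qquad\theta=1/\max\{1,\beta^2\},\qquad\bar w=1/(3+\theta)\ge1/4.$$
Use four windows with masses $(\bar w,\bar w,\theta\bar w,\bar w)$, and set
$$b=(-\delta,\ -1,\ -\beta,\ 1+\delta+\theta\beta).$$
Then $\langle b,\mathbf 1\rangle_w=0$ and $\|b\|_w^2=\bar w\omega$, where
$$\omega=\delta^2+1+\theta\beta^2+(1+\delta+\theta\beta)^2\in[2,12].$$

In Lemma 7, take $e_1=\mathbf 1$ and $e_2=b/\|b\|_w$. Consider one index $i$, and write $a=s_{1i}$ and $s=s_{2i}$. We call $c=c_{k,i}/(1-a)$ its *profile*. The profile starts at $\mathbf 1$, and a round with weight $\xi$ maps it to
$$c'=\big(1+a\langle\xi c,\mathbf 1\rangle_w\big)\mathbf 1+s\,\frac{\langle\xi c,b\rangle_w}{\|b\|_w^2}\,b.\tag{15}$$

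**Lemma 8 (Accumulated error).** *Let $a\in(0,1)$ and $s=n/(n+1)$. Run $n$ rounds with $\xi=1-\mathbf 1_{I_1}$. On any window where $b=-x$ and $x\sqrt n\ge1000$, the resulting profile is at most $-x\sqrt n/100$.*

*Proof.* Write the profile after $j$ rounds as $p_j\mathbf 1+q_jb$, with $(p_0,q_0)=(1,0)$. Then (15) becomes
$$p_{j+1}=1+a\big[(1-\bar w)p_j+\bar w\delta q_j\big],\qquad q_{j+1}=\varrho q_j+\frac{s\delta}{\omega}p_j,\qquad\varrho=s\Big(1-\frac{\delta^2}{\omega}\Big).$$
All coefficients are nonnegative, and $(p_1,q_1)\ge(p_0,q_0)$ coordinatewise. Both sequences are therefore nondecreasing.

In particular, $p_j\le p_{j+1}\le1+(1-\bar w)p_j+\bar w\delta q_j$. Since $\bar w\ge1/4$, this gives
$$p_j\le4+\delta q_j.$$
Next, Bernoulli's inequality gives $\varrho^n\ge e^{-1}(1-1/\omega)\ge1/(2e)$. Since $p_j\ge1$ and $\varrho\le s\le1$,
$$q_n\ge\frac{s\delta}{\omega}\sum_{j<n}\varrho^j\ge\frac{n\delta\varrho^n}{\omega}\ge\frac{\sqrt n}{66}.$$
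On the given window, the profile therefore satisfies
$$p_n-xq_n\le4-(x-\delta)q_n\le4-\frac{x\sqrt n-1}{66}\le-\frac{x\sqrt n}{100}.\qquad∎$$

### B.3 Proof of Theorem 5

Take $C=2000^2$. Ridge regression is invariant under orthogonal changes of feature coordinates. We may therefore assume $\phi_i=\sqrt{\mu_i}\,\psi_i$ with orthonormal $\psi_i$. Put $a_i=\mu_i/(\mu_i+\lambda)\ge a$.

Use Appendix B.2 with $\beta=0$, so that all four masses equal $1/4$. Set $s_{1i}=a_i$. For any choice of the $s_{2i}$, the features in Lemma 7 have the form $(\phi,bG\phi)$ with $G$ diagonal. By (13), the added features are orthogonal to the original features and to every coordinate of $u$. They receive coefficient zero in every fit listed in part (a), which proves that part.

For part (b), fix $i$ and run the schedule (6) in the recursion (15), treating $s=s_{2i}$ as a parameter. Let $h(s)$ be the value of the profile on $I_2$ after $n$ rounds. After round $n+1$, the coefficient of $\mathbf 1$ is
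$$p(s)=1+a_ih(s)/4.$$
Because $b=0$ on $I_3$, the profile equals $p(s)$ on that window. For the same reason, the last round produces no component along $b$. The final profile is therefore $f(s)\mathbf 1$, where
$$f(s)=1+a_ip(s)/4.$$
This is a polynomial in $s$, and we evaluate it at two points.

- At $s=0$, every profile is a positive multiple of $\mathbf 1$, so $f(0)>0$.
- At $s=n/(n+1)$, Lemma 8 with $x=1$ gives $h\le-\sqrt n/100\le-20/a_i^2$. Hence $p\le1-5/a_i\le-4/a_i$, and $f\le0$.

Choose $s_{2i}\in(0,n/(n+1)]$ to be a zero of $f$. Doing so for every $i$ makes all final profiles vanish. Lemma 7 then gives $v_{n+2}=v^\circ$. ∎

### B.4 Proof of Theorem 6

The constructions below use (14) with $s_{1i}=a$ for all $i$, so the teacher is $av^\star$. When all $s_{2i}$ are equal, the profiles coincide and $\Gamma_k=1-\|c\|_w^2$. A schedule can always be lengthened by starting with rounds of weight zero, since these reproduce the teacher.

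**Upper bound in (7).** For $a\le1/2$ and $\kappa\le\bar\kappa$, (5) gives $H\le4K$. Combine this with the first inequality in (5) and with $\Gamma_k\le1$.

**Lower bound in (7).** Choose
$$n=\lfloor\min\{k-1,\bar\kappa\}\rfloor,\qquad s_{2i}=\frac n{n+1},\qquad\beta=\max\big\{1000/\sqrt n,\ (a/\sqrt n)^{1/3}\big\}.$$
Then $n\ge K/2$, and the features have $\kappa=n\le\bar\kappa$. Since $\beta\le1000$, the mass of $I_3$ satisfies $w_3/100\ge c_0:=10^{-9}$.

Run the $n$ rounds of Lemma 8, followed by one round with weight $\xi=\tau\mathbf 1_{I_3}$. By that lemma, we can choose $\tau\in[0,1]$ so that $\langle\xi c,\mathbf 1\rangle_w=-\ell$, for any prescribed $\ell\in[0,c_0\beta\sqrt n]$. Then $\langle\xi c,b\rangle_w=\beta\ell$. Since $\|b\|_w^2\ge1/2$, (15) gives
$$\|c'\|_w^2\le(1-a\ell)^2+2\beta^2\ell^2.$$
Take $\ell=c_0a/(a^2+\beta^2)$, which is allowed because $a\le\beta^3\sqrt n$. Then $(a^2+2\beta^2)\ell\le a$, and so
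$$\Gamma_{n+1}\ge a\ell\ge\frac{c_0}2\min\Big\{1,\frac{a^2}{\beta^2}\Big\}=\frac{c_0}2\min\big\{1,\ 10^{-6}a^2n,\ (a^4n)^{1/3}\big\}.$$
Since $n+1\le k$, this proves (7).

**Lower bound in (8).** Suppose $v_k=v^\star$, and use the excess form with $E=\|r_0\|^2$. As in Appendix A.3,
$$Sy_k=-r_0,\qquad\langle y_k,r_0\rangle=-E/a,\qquad\|y_k\|^2\ge E/a^2.$$
In particular, (2) gives $\langle y_k,r_{k-1}\rangle\le\sqrt E\,\|y_{k-1}\|$.

Weights in $[-\eta,1]$ satisfy $\xi^2\le(1-\eta)\xi+\eta$. Hence
$$E/a^2\le(1-\eta)\langle y_k,r_{k-1}\rangle+\eta\|r_{k-1}\|^2\le\sqrt E\,\|y_{k-1}\|+\eta\|r_{k-1}\|^2.$$
By (3) and $J\le2E$, this yields $a^{-2}\le\sqrt{2k}+2\eta k$. One of the two terms on the right is at least $a^{-2}/2$. Therefore
$$k\ge\frac1{8a^2(a^2+\eta)}.$$

**Upper bound in (8).** Apply Theorem 5 to $\phi=\sqrt{\lambda a/(1-a)}\,\psi$, with $\psi$ from (14). This gives $k^\star(a,\eta)=O(a^{-4})$ for every $\eta\ge0$. It remains to prove $k^\star(a,\eta)=O(1/(\eta a^2))$ for $\eta>0$.

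Take
$$\beta=\sqrt\eta/2,\qquad n=\lceil(1000/(a\beta))^2\rceil,\qquad s_{2i}=n/(n+1).$$
All four masses equal $1/4$. After the $n$ rounds of Lemma 8, the values of the profile on $I_2$ and $I_3$ satisfy
$$c_2\le-\frac{10}{a\beta},\qquad c_3\le-\frac{10}a.$$
Put $\ell=4/(a(1-\beta))\le8/a$, and use the final weight
$$\xi=\big(0,\ \beta\ell/c_2,\ -\ell/c_3,\ 0\big).$$
Its second entry lies in $[-\beta^2,0]\subset[-\eta,0]$, and its third lies in $[0,1]$. Since $\xi c=(0,\beta\ell,-\ell,0)$, we have
$$\langle\xi c,\mathbf 1\rangle_w=-1/a,\qquad\langle\xi c,b\rangle_w=0.$$
By (15), the final profile is zero, so $v_{n+1}=v^\star$. ∎

### B.5 Sharpness in Theorem 2

We first give two examples in Euclidean $\mathbb R^2$. In both, $A=\mathrm{diag}(1,0)$, $\Pi$ is an orthogonal projection, and $r_k=r_0+\Pi Ar_{k-1}$.

- Let $\Pi$ project onto $(1,2)$, and let $r_0=(-1,2)$. Then $r_1=(-6/5,8/5)$, so $|r_1|^2/|r_0|^2=4/5$.
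- Let $\Pi$ project onto $(1,\sqrt2)$, and let $r_0=(-2,4\sqrt2)/3$. Since $\|\Pi A\|_{\rm op}=1/\sqrt3$, the iterates converge to the fixed point $(-1,\sqrt2)$. Hence $|r_k|^2/|r_0|^2\to3/4$.

To realize these examples in RF, replace $\Pi$ by $S_\varepsilon=(1-2\varepsilon)\Pi+\varepsilon I$, whose eigenvalues lie in $(0,1)$. In both examples $\Pi r_0$ has positive entries. Therefore
$$h=(I-S_\varepsilon)^{-1}r_0=\frac{\Pi r_0}{\varepsilon}+\frac{(I-\Pi)r_0}{1-\varepsilon}$$
has positive entries for small $\varepsilon$.

Take two windows with masses $w_j=h_j^2/|h|^2$. The map $c\mapsto(h_1c_1,h_2c_2)$ is a multiple of an isometry from $(\mathbb R^2,\langle\cdot,\cdot\rangle_w)$ to Euclidean $\mathbb R^2$. It commutes with $A$ and sends $\mathbf 1$ to $h$. Pull $S_\varepsilon$ back through this map, and use the resulting eigenvectors and eigenvalues in Lemma 7, with $\psi$ from (14).

The features are well specified, because $e_1$ and $e_2$ span $\mathbb R^2$. With the weight $\mathbf 1_{I_1}$ in every round, the ratio $\mathcal E(v_k)/\mathcal E(v_\lambda)$ equals the Euclidean ratio with $S_\varepsilon$ in place of $\Pi$. For fixed $k$, this ratio is continuous in $\varepsilon$. Letting $\varepsilon\to0$, and then $k\to\infty$ in the second example, shows that neither constant can be increased. ∎
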